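# Affine Combinations of Diffusion LMS Approach the Exact Limit of Random-Walk Tracking over Networks of Bounded Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinations of diffusion strategies are usually compared with their best component. This work compares them with the best of all distributed algorithms whose messages, of any size, travel one hop per sample. We consider a Gaussian random-walk parameter, observed in Gaussian noise through independent white regressors. We prove that an affine combination of $K$ suitably designed diffusion LMS strategies comes within a factor $1+\eta$ of the optimal steady-state mean-square deviation (MSD). This holds simultaneously at all nodes where the drift is slow enough and the neighborhoods grow by at most a factor $D$ between two specified radii. The number $K$ is polynomial in $D$ and $1/\eta$, and depends neither on the network size nor on the drift rate. Three converses are proved for fixed coefficients under mild step-size bounds. On large tori of dimension at least two, every single strategy loses a polynomial factor. On some paths, every convex combination loses a constant factor. Finally, the number of components must in general grow polynomially with $D$.

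## I. INTRODUCTION

Diffusion strategies allow a network to follow a drifting parameter through local updates and exchanges between neighbors [2]. On a fixed network and for vanishing step-sizes, they match centralized stochastic-gradient processing to first order [3], [4]. Their response to a random walk is analyzed in [5], [6], and the joint choice of weights and gain is studied in [7]. Large networks behave differently, because the parameter moves before information can cross the graph. For symmetric weights, a local variance term is then known to dominate [8], [9].

Jin, Chen, Richard, Chen and Sayed [1] proposed to run several diffusion strategies in parallel and to let each node form an affine combination of them, extending combinations of stand-alone filters [10], [11]. They argued, under independence approximations, that the result is *universal*, meaning that it is no worse than its best component. Their motivation was the difficulty of finding optimal fusion weights. This leaves a basic question open. How much can be gained over *every* single strategy, and can a combination reach the best performance that the network permits?

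The closest answer known to us is due to Frongillo, Schoenebeck and Tamuz [12]. On the complete graph, they show that fixed averaging cannot track a random walk optimally, whereas one additional stored value suffices. Olshevsky and Tsitsiklis [13] prove a related limitation of single-state algorithms for static averaging. For static stochastic optimization on general graphs, Tyurin and Richtárik [15] obtain the optimal time up to a logarithmic factor. Aggregation along trees is used there and in [14], and their equilibrium time is analogous to the time scale $t_k$ below. We seek the optimal tracking error including its constant, at individual nodes of multi-hop networks, using only diffusion LMS recursions.

For the model of Section II, our contributions are the following.

- We construct a bank of strategies whose affine combination is within $1+\eta$ of the optimum at all nodes with bounded local growth and slow drift. Its size does not depend on the network size.
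- We show that a local LMS rule learns the coefficients, in the time-averaged sense. An unknown drift rate costs a logarithmic factor in the size of the bank.
- We show, for fixed coefficients and under mild step-size bounds, that the same guarantee is impossible with a single strategy, with convex coefficients, or with a bank whose size ignores the growth of the network.

The construction uses the topology and the noise levels. Its constants are large, so it should be read as a statement about the power of the architecture rather than as a practical design.

**Notation.** The hop distance is $\mathrm{dist}(k,\ell)$, and $\mathcal B(k,r)$ is the closed ball of real radius $r\ge 0$. We write $\mathcal N_k=\mathcal B(k,1)$. The symbols $\otimes$, $*$ and $\|\cdot\|_F$ denote Kronecker product, convolution and Frobenius norm. A geometric variable with parameter $p$ has law $p(1-p)^{i-1}$, $i\ge1$.

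## II. NETWORK MODEL AND DIFFUSION LMS

### A. Network Model

The $N$ nodes of a connected undirected graph observe a parameter of length $L$ through

$$d_{k,n}=\boldsymbol x_{k,n}^\top\boldsymbol w_n^\star+z_{k,n},\qquad \boldsymbol w_{n+1}^\star=\boldsymbol w_n^\star+\boldsymbol\xi_{n+1},\qquad \boldsymbol w_0^\star=\boldsymbol 0.\tag{1}$$

**A1:** The variables $z_{k,n}\sim\mathcal N(0,1/m_k)$ and $\boldsymbol\xi_n\sim\mathcal N(\boldsymbol 0,q\boldsymbol I)$, with $m_k,q>0$, are independent of one another and of the regressors.

**A2** (*Independent white regressors*): The $\boldsymbol x_{k,n}$ are independent over $k$ and $n$, and identically distributed over $n$. They satisfy $\mathbb E\,\boldsymbol x\boldsymbol x^\top=\boldsymbol I$ and $\mathbb E\|\boldsymbol x\|^6\boldsymbol x\boldsymbol x^\top\preceq\rho^3\boldsymbol I$ for some $\rho\ge1$.

Hölder's inequality then gives $\mathbb E\|\boldsymbol x\|^2\boldsymbol x\boldsymbol x^\top\preceq\rho\boldsymbol I$. Gaussian regressors satisfy **A2** with $\rho=L+6$. A covariance $\sigma_{x,k}^2\boldsymbol I$ is handled by rescaling the data of node $k$, which gives $m_k=\sigma_{x,k}^2/\sigma_{z,k}^2$. We call $m(Y)=\sum_{\ell\in Y}m_\ell$ the *mass* of a set $Y$.

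### B. Diffusion LMS Algorithm

A diffusion strategy starts from zero and iterates

$$\begin{aligned}
\boldsymbol\phi_{k,n}&=\textstyle\sum_{\ell\in\mathcal N_k}a_{1,\ell k}\boldsymbol w_{\ell,n},\\
\boldsymbol\psi_{k,n+1}&=\boldsymbol\phi_{k,n}+\mu_k\textstyle\sum_{\ell\in\mathcal N_k}c_{\ell k}\boldsymbol x_{\ell,n}(d_{\ell,n}-\boldsymbol x_{\ell,n}^\top\boldsymbol\phi_{k,n}),\\
\boldsymbol w_{k,n+1}&=\textstyle\sum_{\ell\in\mathcal N_k}a_{2,\ell k}\boldsymbol\psi_{\ell,n+1}.
\end{aligned}\tag{2}$$

Here $\boldsymbol A_1,\boldsymbol A_2$ are left stochastic and $\boldsymbol C$ is right stochastic. We allow $\mu_k\ge0$, so that a node may act as a pure relay. By an *ATC strategy* we mean $\boldsymbol A_1=\boldsymbol C=\boldsymbol I$, and we then write $a_{\ell k}=a_{2,\ell k}$.

## III. GENERAL COMBINATION FRAMEWORK

### A. Combination framework

As in [1], $K$ strategies run on the same data without interacting, and node $k$ outputs

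$$\boldsymbol w_{k,n}=\sum_{i=1}^K\gamma_k^{(i)}\boldsymbol w_{k,n}^{(i)},\qquad\sum_{i=1}^K\gamma_k^{(i)}=1.\tag{3}$$

The combination is *convex* if all coefficients are nonnegative. For fixed coefficients, $\mathrm{MSD}_k=\lim_n\mathbb E\|\boldsymbol w_{k,n}-\boldsymbol w_n^\star\|^2$ exists in $[0,\infty]$ by Appendix A.

### B. Performance limit

If messages travel one hop per sample, the estimate of node $k$ at time $n$ can depend only on the data

$$\{(\boldsymbol x_{\ell,n-s},d_{\ell,n-s}):1\le s\le n,\ \mathrm{dist}(k,\ell)\le s\}.$$

Let $J_k^\star$ be the lower limit, as $n\to\infty$, of the minimum mean-square error in estimating $\boldsymbol w_n^\star$ from these data. No such algorithm does better, whatever its bandwidth, memory or knowledge of the model. Combinations of ATC strategies belong to this class. Define

$$M_k(r)=m(\mathcal B(k,r)),\qquad t_k=\min\{t\in\{1,2,\dots\}:qt^2M_k(t)\ge1\},\tag{4}$$

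$$\Lambda_k=\min_{H:\,H(1)=1}\ \sum_{s\ge1}\Big[qH(s)^2+\frac{h(s)^2}{M_k(s)}\Big],\qquad h(s)=H(s)-H(s+1).\tag{5}$$

**Optimality Analysis Result 1:** Under **A1**–**A2**, every node satisfies

$$J_k^\star\ge L\Lambda_k,\qquad qt_k/4\le\Lambda_k\le3qt_k.\tag{6}$$

*Proof:* See Appendix B. ∎

### C. Kernels and collector strategies

Let $\boldsymbol U=\mathrm{diag}\{\mu_k\}$. The *kernel* of strategy (2) at node $k$ is

$$g(\ell,s)=[\boldsymbol B^{s-1}\boldsymbol F]_{k\ell},\quad\boldsymbol F=\boldsymbol A_2^\top\boldsymbol U\boldsymbol C^\top,\quad\boldsymbol B=\boldsymbol A_2^\top(\boldsymbol I-\mathrm{diag}\{\boldsymbol U\boldsymbol C^\top\boldsymbol 1\})\boldsymbol A_1^\top.\tag{7}$$

It is the mean weight given to the sample of node $\ell$ at lag $s\ge1$. The kernel of (3) is $\sum_i\gamma_k^{(i)}g^{(i)}$. The *cost* of a kernel is

$$\mathcal C(g)=q\sum_{s\ge1}H_g(s)^2+\sum_{\ell,s}\frac{g(\ell,s)^2}{m_\ell},\qquad H_g(s)=1-\sum_{i<s}\sum_\ell g(\ell,i).\tag{8}$$

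For an ATC strategy with step-sizes at most one, $g$ has a probabilistic meaning. Start a walk at $X_0=k$. At each step it moves from $j$ to $\ell$ with probability $a_{\ell j}$, and is then killed with probability $\mu_\ell$. If $\tau$ is the killing time, then $g(\ell,s)=\mathbb P(X_\tau=\ell,\tau=s)$ and $H_g(s)=\mathbb P(\tau\ge s)$.

Our building block is a *collector*. It is specified by a tree $\mathcal T$ in the graph, a root $o$, a rate $p\in(0,1)$, an integer $W\ge2$, and a nonempty set $Y$ that either equals $\{o\}$ or lies in $\mathcal T\setminus\{o\}$. Let $m_Y(\ell)$ be the mass of $Y$ in the subtree of $\ell$. If $m_Y(\ell)=0$, node $\ell$ has step-size zero and copies its parent. For the other nodes put $\kappa_\ell=m_\ell 1_Y(\ell)/m_Y(\ell)$, $p_o=p$, and $p_\ell=\min\{1,1/(W\kappa_\ell)\}$ for $\ell\ne o$. Then set

$$\mu_\ell=p_\ell\kappa_\ell,\qquad a_{\ell\ell}=\frac{1-p_\ell}{1-\mu_\ell},\qquad a_{j\ell}=\frac{p_\ell\,m_Y(j)}{(1-\mu_\ell)\,m_Y(\ell)}\quad\text{for each child $j$ of $\ell$}.\tag{9}$$

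These weights sum to one. A visit of the walk to $\ell$ lasts a geometric time with parameter $p_\ell$. Independently of that time, it ends in killing with probability $\kappa_\ell$, and in a move to child $j$ with probability $m_Y(j)/m_Y(\ell)$.

Say that $k$ *listens* if $k=o$, or if its component of $\mathcal T-o$ contains no node of $Y$. The walk from a listener goes to $o$, waits there, and descends. Hence

$$\mathbb P(X_\tau=\ell)=\frac{m_\ell}{m(Y)}\quad(\ell\in Y),\qquad\tau=G+(\mathrm{dist}_{\mathcal T}(k,X_\tau)-1)_++\tau'.\tag{10}$$

Here $G$ is geometric with parameter $p$, and $\tau'$ counts the repeated steps below the root. The pair $(X_\tau,\tau')$ is independent of $G$, and its law does not depend on $p$. Repeated steps below the root occur only where $\mu_\ell=1/W$, so $\mathbb P(\tau'\ge i)\le(1-1/W)^i$.

Thus $Y$ fixes the spatial weights and $p$ fixes the temporal shape. Signed combinations over $p$ will synthesize the shapes that we need.

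## IV. THEORETICAL ANALYSIS OF AFFINE COMBINATION

### A. Universality at steady state

Call node $k$ *$(\alpha,D)$-regular* if

$$M_k(\alpha t_k)\le D\,M_k(t_k/\alpha).\tag{11}$$

This condition involves one node and one pair of radii. It places no restriction on degrees.

**Universality Analysis Result 2:** Let $0<\eta\le1$, $D\ge1$ and $\alpha=17(300/\eta)^2$. There are numbers $K$, $b$ and $t_0$, depending only on $\eta$ and $D$, with $K\le C_0D^5\eta^{-20}$ for an absolute constant $C_0$, such that the following holds. For every network and drift satisfying **A1**–**A2**, there is one bank of $K$ ATC strategies for which every $(\alpha,D)$-regular node with $t_k\ge\rho t_0$ has affine coefficients with $\|\boldsymbol\gamma_k\|_1\le b$ and

$$\mathrm{MSD}_k\le(1+\eta)L\Lambda_k\le(1+\eta)J_k^\star.\tag{12}$$

*Proof:* See Appendix C. ∎

*Remark 1 (Doubling networks):* Suppose that $M_k(2r)\le D_0M_k(r)$ for all $k$ and all $r\ge1$. This holds for paths, grids and tori of fixed dimension with comparable noise levels. Every node with $t_k\ge\alpha$ is then regular with $D=D_0^{\lceil2\log_2\alpha\rceil}$. For fixed $D_0$, a number of strategies polynomial in $1/\eta$ therefore suffices, however large the network is.

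### B. Adaptive coefficients and unknown drift

Suppose that $q$ is only known to lie in $[q_{\min},q_{\max}]$. Take the union of the banks of Result 2 for the values $q_{\max}(1+\eta)^{-j}$ in this interval. Let $\boldsymbol y_{k,n}$ collect the outputs $\boldsymbol x_{k,n}^\top\boldsymbol w_{k,n}^{(i)}$, and let $\Pi$ be the Euclidean projection onto $\mathcal G=\{\boldsymbol\gamma:\boldsymbol 1^\top\boldsymbol\gamma=1,\ \|\boldsymbol\gamma\|_1\le b\}$. Starting in $\mathcal G$, node $k$ runs a projected form of the LMS mixing rule of [11]:

$$\boldsymbol\gamma_{k,n+1}=\Pi\big[\boldsymbol\gamma_{k,n}+\nu(d_{k,n}-\boldsymbol\gamma_{k,n}^\top\boldsymbol y_{k,n})\boldsymbol y_{k,n}\big].\tag{13}$$

**Universality Analysis Result 3:** Assume **A1**–**A2**. Let $q'$ be the smallest grid value with $q'\ge q$, and suppose that node $k$ meets the conditions of Result 2 for drift $q'$. Then, for all $\nu>0$ and $T\ge1$,

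$$\frac1T\sum_{n<T}\mathbb E\|\boldsymbol w_{k,n}-\boldsymbol w_n^\star\|^2\le(1+\eta)^2J_k^\star+\frac{4b^2}{\nu T}+C_1\nu.\tag{14}$$

The constant $C_1$ depends on the model and the bank, but not on $\nu$ or $T$.

*Proof:* See Appendix D. ∎

## V. THEORETICAL ANALYSIS OF RESTRICTED SCHEMES

Throughout this section **A1**–**A2** hold and the coefficients are fixed in time.

### A. A single strategy

**Limitation Analysis Result 4:** Let $m_k=1$ for all $k$, and let all degrees be at most $\Delta$. Every strategy (2) with $\mu_k\sum_\ell c_{\ell k}\le2$ for all $k$ satisfies

$$\max_k\mathrm{MSD}_k\ge\frac L4\Big(\frac q{(\Delta+1)^2}\Big)^{2/3}.$$

If also $|\mathcal B(k,r)|\le b_0r^d$ for all $k$ and $r\ge1$, then for some $c=c(\Delta,b_0,d)>0$,

$$\frac1N\sum_k\mathrm{MSD}_k\ge c\,L\,q^{(d+3)/(d+5)}.$$

The step-size range contains the usual mean-stability range [1], [2]. The weights and step-sizes may vary arbitrarily between nodes and may depend on $q$.

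*Proof:* See Appendix E. ∎

### B. Convex combinations and small banks

In the next two results, $q$ and the regressor law are arbitrary but fixed, and $c,C>0$ are absolute constants.

**Limitation Analysis Result 5:** For every $T$ there is a path network, with unequal noise levels, containing a node $k$ with the following properties. It is $(\alpha,C)$-regular for every $\alpha$, and $t_k\ge T$. Every convex combination of any number of ATC strategies with step-sizes at most one has $\mathrm{MSD}_k\ge(1+c)J_k^\star$.

**Limitation Analysis Result 6:** For every $K$ and $T$ there is a network containing a set of nodes with the following properties. Each is $(\alpha,CK^4)$-regular for every $\alpha$, and has $t_k\ge T$. For every bank of $K$ ATC strategies with step-sizes at most two, one of these nodes has $\mathrm{MSD}_k\ge(1+c)J_k^\star$ for all affine coefficients.

*Proofs:* See Appendix F. ∎

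For small fixed $\eta$, the number of components needed in Result 2 thus lies between constant multiples of $D^{1/4}$ and $D^5$.

## VI. APPLICATION TO TORUS NETWORKS

Consider the $d$-dimensional torus with $m_k=1$. Let $q\to0$ while its side, multiplied by $q^{1/(d+2)}$, tends to infinity. Results 1 and 2, together with the evaluation of (5) in Appendix G, give

$$J_k^\star\sim L\,\frac{\Gamma(1+\beta)}{\Gamma(1-\beta)}\Big(\frac{d!}{2^d\beta^2}\Big)^{\beta}q^{1-\beta},\qquad\beta=\frac1{d+2}.\tag{15}$$

Since $\frac{d+3}{d+5}<\frac{d+1}{d+2}$ for $d\ge2$, a bank of fixed size beats the best single strategy by an unbounded factor. For $d=2$ the comparison is as follows.

| Scheme | MSD divided by $L$ |
|---|---|
| Any single strategy of Result 4, worst node | at least $c\,q^{2/3}$ |
| Any single strategy of Result 4, network average | at least $c\,q^{5/7}$ |
| Affine combination of Result 2, every node | at most $(1+\eta+o(1))\,c_2\,q^{3/4}$ |
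| Best one-hop algorithm, every node | $(1+o(1))\,c_2\,q^{3/4}$, with $c_2\approx1.244$ |

## VII. CONCLUSION AND PERSPECTIVES

Affine combination can do much more than select a good component. For white regressors and a slow random walk, a bounded bank of diffusion LMS strategies approaches the information limit at all nodes of bounded local growth. Several components, negative coefficients and a dependence on the growth are each necessary in general. Open questions include the best exponent of $D$, designs with small constants or without knowledge of the topology, and extensions to correlated regressors and multitask networks.

## Appendix A: Mean-Square Behavior in Terms of Kernels

The block error $\boldsymbol v_n=\mathrm{col}\{\boldsymbol w_{k,n}-\boldsymbol w_n^\star\}$ of (2) obeys

$$\boldsymbol v_{n+1}=\boldsymbol B_n\boldsymbol v_n+(\boldsymbol F\otimes\boldsymbol I)\,\mathrm{col}\{\boldsymbol x_{\ell,n}z_{\ell,n}\}-\boldsymbol 1\otimes\boldsymbol\xi_{n+1}.$$

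The matrix $\boldsymbol B_n$ depends only on the regressors at time $n$, and has mean $\boldsymbol B\otimes\boldsymbol I$. Iterating gives

$$\boldsymbol v_{k,n}=\sum_{s=1}^n\Big[\sum_\ell\boldsymbol\Phi_{\ell,s}\boldsymbol x_{\ell,n-s}z_{\ell,n-s}-\boldsymbol\Psi_s\boldsymbol\xi_{n-s+1}\Big].$$

Here $\boldsymbol\Phi_{\ell,s}$ and $\boldsymbol\Psi_s$ are the relevant blocks of $\boldsymbol B_{n-1}\cdots\boldsymbol B_{n-s+1}$ multiplied by $\boldsymbol F\otimes\boldsymbol I$ and by $\boldsymbol 1\otimes\boldsymbol I$, respectively. Since $\boldsymbol B\boldsymbol 1=\boldsymbol 1-\boldsymbol F\boldsymbol 1$, their means are $g(\ell,s)\boldsymbol I$ and $H_g(s)\boldsymbol I$. By linearity the same representation holds for (3).

The terms are orthogonal, and $\boldsymbol\Phi_{\ell,s}$ is independent of $\boldsymbol x_{\ell,n-s}$. Therefore

$$\mathbb E\|\boldsymbol v_{k,n}\|^2=\sum_{s=1}^n\Big[q\,\mathbb E\|\boldsymbol\Psi_s\|_F^2+\sum_\ell\frac{\mathbb E\|\boldsymbol\Phi_{\ell,s}\|_F^2}{m_\ell}\Big].\tag{16}$$

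The summands do not depend on $n$, so (16) is nondecreasing in $n$ and in $q$. Separating means from fluctuations yields

$$\mathrm{MSD}_k=L\,\mathcal C(g)+V^2,\qquad V\le\sum_i|\gamma_k^{(i)}|V^{(i)}.\tag{17}$$

Here $V^2$ is the series (16) with centered matrices, and the inequality is Minkowski's.

Now consider an ATC strategy whose walk from $k$ meets only step-sizes at most $\bar\mu\le1/4$. The matrices $\boldsymbol\Phi_{\ell,s}$ and $\boldsymbol\Psi_s$ are nonnegative combinations, over paths, of products of $s-1$ independent factors $\boldsymbol I-\mu\boldsymbol x\boldsymbol x^\top$. Each factor has mean $(1-\mu)\boldsymbol I$, and

$$\mathbb E(\boldsymbol I-\mu\boldsymbol x\boldsymbol x^\top)^2\preceq(1-2\mu+\rho\mu^2)\boldsymbol I\preceq(1-\mu)^2(1+2\rho\bar\mu^2)\boldsymbol I.$$

A centered product thus has mean squared Frobenius norm at most $L(e^{2\rho\bar\mu^2s}-1)\prod(1-\mu)^2$. Minkowski's inequality over paths gives

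$$V^2\le L\sum_{s\ge1}(e^{2\rho\bar\mu^2s}-1)\Big[qH_g(s)^2+\sum_\ell\frac{g(\ell,s)^2}{m_\ell}\Big].\tag{18}$$

## Appendix B: Proof of Optimality Analysis Result 1

Fix $n$ and condition on the regressors. The model for $(\boldsymbol\xi_1,\dots,\boldsymbol\xi_n)$ is then linear and Gaussian. Its posterior precision $\boldsymbol\Omega$ has mean $\boldsymbol\Omega_0\otimes\boldsymbol I_L$, where $\boldsymbol\Omega_0$ is the precision of the scalar model with $x\equiv1$. Since $\mathbb E\boldsymbol\Omega^{-1}\succeq(\mathbb E\boldsymbol\Omega)^{-1}$, the minimum error is at least $L$ times that of the scalar model.

In the scalar model a linear estimator is optimal. Its weights form a kernel supported on the cone $\{\mathrm{dist}(k,\ell)\le s\}$, and its error is (8) truncated to $s\le n$. For given sums $h(s)=\sum_\ell g(\ell,s)$, the best weights on the cone are $m_\ell h(s)/M_k(s)$. The scalar error is thus the minimum of (5) truncated to $s\le n$.

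Clipping $H$ to $[0,1]$ and taking its running minimum increases no term of (5). A diagonal subsequence and Fatou's lemma then show that the truncated minima converge to $\Lambda_k$. They also show that $\Lambda_k$ is attained by a nonnegative nonincreasing $H$. This proves $J_k^\star\ge L\Lambda_k$.

Put $t=t_k$. Taking $h$ uniform on $\{t,\dots,2t-1\}$ gives $\Lambda_k\le2qt+1/(tM_k(t))\le3qt$. If the minimizer has $H(t)\ge1/2$, then $\Lambda_k\ge qt/4$. Otherwise $t\ge2$ and $\sum_{s<t}h(s)>1/2$. Cauchy–Schwarz and the minimality of $t$ then give

$$\Lambda_k\ge q+\frac1{4(t-1)M_k(t-1)}\ge\frac{qt}4.\qquad∎$$

We record two further facts. The optimal kernel is $g^\star(\ell,s)=m_\ell u(s)$ on the cone, where $u=h/M_k$. Stationarity of (5) gives $u(s-1)-u(s)=qH(s)$ for $s\ge2$. Summing this relation and substituting into (5) gives $\Lambda_k=q+u(1)$, and

$$u(s)=q\sum_{j>s}H(j)\le\Lambda_k.\tag{19}$$

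Also, expanding the quadratic (8) around its minimizer shows that every kernel supported on the cone satisfies

$$\mathcal C(g)\ge\Lambda_k+\sum_{\ell,s}\frac{(g(\ell,s)-g^\star(\ell,s))^2}{m_\ell}.\tag{20}$$

## Appendix C: Proof of Universality Analysis Result 2

Put $\delta=\eta/300$ and $R=4/\delta^2$, so that $\alpha\ge4R+1$. Call a node *good* if it is regular and $t_k\ge\rho t_0$. We take $t_0\ge2/\delta$, and enlarge it in Step 7. By (4) and (11), good nodes satisfy

$$M_k(t_k/\alpha)\ge\frac1{Dqt_k^2},\qquad M_k(\alpha t_k)\le DM_k(t_k-1)\le\frac{4D}{qt_k^2}.\tag{21}$$

Inclusion of balls gives $|t_k-t_\ell|\le\mathrm{dist}(k,\ell)$ for all nodes.

**Step 1: Hubs.** Choose a maximal set of good nodes, called hubs, such that distinct hubs satisfy $\mathrm{dist}(c,c')>\delta\min\{t_c,t_{c'}\}$. Every good node $k$ then has a hub $c$ with $\mathrm{dist}(k,c)\le\delta\min\{t_k,t_c\}$. The balls $\mathcal B(c,t_c/\alpha)$ are pairwise disjoint, because $t_c+t_{c'}<(2/\delta+1)\mathrm{dist}(c,c')$.

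The *domain* of $c$ is $\mathcal B(c,Rt_c)$. Consider the hubs $c'$ with $t_{c'}\ge t_c$ whose domains meet that of $c$, including $c$ itself. Let $c^*$ be one with the largest time scale, denoted $t^*$. Their disjoint balls $\mathcal B(c',t_{c'}/\alpha)$ lie in $\mathcal B(c^*,(4R+1)t^*)$. By (21), each has mass at least $1/(Dqt^{*2})$, and their total mass is at most $4D/(qt^{*2})$. So there are at most $4D^2$ such hubs.

Greedy coloring in order of decreasing $t_c$ now uses at most $4D^2$ colors, and hubs of the same color have disjoint domains.

**Step 2: Cells.** Fix a hub $c$, and put

$$t=t_c,\qquad\bar t=Rt,\qquad W=\lceil\delta t\rceil,\qquad m_*=1/(Dqt^2).$$

Let $\mathcal T$ be a shortest-path tree of the domain, grown from $c$. By (21), $m(\mathcal T)\le4D^2m_*$ and $M_c(W)\ge m_*$.

Repeatedly select a deepest node whose remaining subtree has mass greater than $\delta m_*$, and remove that subtree. The selected nodes form a nonempty set $\mathcal X$ with $|\mathcal X|\le4D^2/\delta$. Each component of $\mathcal T-\mathcal X$ has mass at most $\delta m_*$. Partition $\mathcal T$ into three kinds of *pieces*:

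- the singletons of $\mathcal X$;
- the components adjacent to at least two nodes of $\mathcal X$;
- for each $o\in\mathcal X$, groups of the components adjacent only to $o$. Each group has mass at most $2\delta m_*$, and all but at most one group at $o$ have mass greater than $\delta m_*$.

The *port* of a piece $\{o\}$ of the first kind is $o$. The ports of any other piece are its neighbors in $\mathcal X$. Since $\mathcal T$ is a tree, pieces of the second kind have at most $2|\mathcal X|$ ports in total. There are therefore at most $20D^2/\delta$ piece–port pairs.

A *cell* is a nonempty intersection $Y$ of a piece with a shell

$$\{\ell:(j-1)W<\mathrm{dist}(c,\ell)\le jW\},\qquad j\ge0.$$

Write $j_Y$ for its shell index. There are $O(\delta^{-3})$ shells.

**Step 3: The bank.** Set

$$\varepsilon=\frac{\delta}{10\sqrt{DR}},\qquad P=1+\Big\lceil\frac{64(R/\delta)^4}{\varepsilon^2}\Big\rceil=O(D\delta^{-16}).$$

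For every cell $Y$, every port $o$ of its piece and every $r\in\{1,\dots,P\}$, form the collector (9) on $\mathcal T$ with rate $p=1-e^{-r/\bar t}$.

Number the collectors of each hub. For each color and each number, let one strategy run the corresponding collectors on the disjoint domains of that color. All remaining nodes run stand-alone LMS with step-size $1/(4\rho)$. This gives $O(D^5\delta^{-20})$ strategies.

**Step 4: The target profile.** Let $k$ be a good node with hub $c$. Then $\mathrm{dist}(k,c)\le W$ and $t\le(1+\delta)t_k$. By (6),

$$qW\le9\delta\Lambda_k,\qquad q\bar t\le5R\Lambda_k.$$

Delaying the optimal profile of $k$ by $W$ shows that $\Lambda_c\le\Lambda_k+qW$.

The optimal profile $H$ of $c$ satisfies $qsH(s)^2\le3qt$. Replace it by $(H-\delta)_+/(1-\delta)$, and delay the result by $W$. From now on $H$ and $h$ denote this new profile. Then $h$ is a probability distribution on the integers $s$ with $W<s\le\bar t-4W$, and

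$$\sum_s\Big[qH(s)^2+\frac{h(s)^2}{M_c(s)}\Big]\le\frac{\Lambda_k+2qW}{(1-\delta)^2}.\tag{22}$$

If $k\notin\mathcal X$, discard the piece containing $k$. Each remaining piece has a port for whose collectors $k$ listens. For a piece of the first kind it is the only port. For the others it is the last node before the tree path from $k$ enters the piece. Node $k$ uses only these ports.

For $s$ in the support of $h$, let $U_s$ be the union of the remaining cells with $j_Y\le\lceil s/W\rceil$. Then

$$m(U_s)\ge M_c(s)-2\delta m_*\ge(1-2\delta)M_c(s)\ge m_*/2.\tag{23}$$

For $\ell\in Y$ we have $(j_Y-2)W<\mathrm{dist}_{\mathcal T}(k,\ell)\le(j_Y+1)W$. Put $s_Y=(j_Y-2)W$. By (10), $\tau=G+s_Y+\Theta$ with $\Theta\ge0$ and $\mathbb E\Theta\le4W$. Let $\lambda_\ell$ be the law of $\Theta$ given $X_\tau=\ell$; it does not depend on $r$. The kernel at $k$ of collector $(Y,r)$ is

$$g_{Y,r}(\ell,i)=\frac{m_\ell1_Y(\ell)}{m(Y)}(\pi_r*\lambda_\ell)(i-s_Y),\qquad\pi_r(i)=(e^{r/\bar t}-1)e^{-ri/\bar t}\quad(i\ge1).\tag{24}$$

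**Step 5: Synthesis of delays.** Let $\varphi(i)=(W-|i-W|)_+/W^2$. On the integers this is a probability distribution with mean $W$. We claim that for each integer $a\in[0,\bar t-2W]$ there are coefficients $c_r(a)$, $1\le r\le P$, with

$$\sum_rc_r(a)=1,\qquad\sum_r|c_r(a)|\le b,\qquad\Big|\sum_rc_r(a)\pi_r(i)-\varphi(i-a)\Big|\le2\varepsilon\pi_1(i),\tag{25}$$

where $b=1+3^PR/\delta$.

Extend $\varphi$ to real arguments by the same formula, and put $f(y)=\bar t\,\varphi(-\bar t\ln y-a)/y$, with $f(0)=0$. This function vanishes on $[0,1/e]$. On $[0,1]$ it is bounded by $eR/\delta$ and is $15(R/\delta)^2$-Lipschitz.

The Bernstein polynomial $Q$ of $f$ of degree $P-1$ satisfies the classical bound $|Q-f|\le\mathrm{Lip}(f)/(2\sqrt{P-1})\le\varepsilon$. The absolute values of its monomial coefficients sum to at most $3^{P-1}\max|f|$.

Take $y=e^{-i/\bar t}$. Since $\bar t(e^{r/\bar t}-1)\ge1$, the sequence $yQ(y)/\bar t$ is a combination of the $\pi_r$ whose coefficients are no larger in modulus than those of $Q$. It differs from $\varphi(i-a)$ by at most $\varepsilon y/\bar t\le\varepsilon\pi_1(i)$, so its sum is within $\varepsilon$ of one. Adding a multiple of $\pi_1$ of modulus at most $\varepsilon$ proves (25).

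**Step 6: The coefficients and their cost.** Node $k$ gives collector $(Y,r)$ the coefficient

$$\gamma_{Y,r}=\sum_{s:\,Y\subset U_s}h(s)\frac{m(Y)}{m(U_s)}\,c_r(s-s_Y),$$

and gives zero to all other strategies. In this sum $W<s-s_Y\le\bar t-2W$, so (25) applies. The coefficients sum to one. Put

$$\omega_Y=\sum_{s:\,Y\subset U_s}h(s)\frac{m(Y)}{m(U_s)}.$$

Then $\sum_Y\omega_Y=1$, $\omega_Y\le2m(Y)/m_*$ and $\sum_r|\gamma_{Y,r}|\le b\,\omega_Y$. In particular $\|\boldsymbol\gamma_k\|_1\le b$.

By (24) and (25), the combined kernel $g$ satisfies $|g-g^\circ|\le2\varepsilon g^+$ entrywise, where

$$g^\circ(\ell,\cdot)=m_\ell\,u_\ell*\varphi*\lambda_\ell,\qquad u_\ell(s)=\frac{h(s)1_{U_s}(\ell)}{m(U_s)},\qquad g^+=\sum_Y\omega_Yg_{Y,1}.$$

Both $g^\circ$ and $g^+$ are probability distributions.

Convolution with a probability distribution does not increase the $\ell_2$ norm. The second term of $\mathcal C(g^\circ)$ is therefore at most

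$$\sum_\ell m_\ell\|u_\ell\|_2^2=\sum_s\frac{h(s)^2}{m(U_s)}.$$

Under $g^\circ$, the lag is a sample from $h$ plus a nonnegative variable of mean at most $5W$. For a probability kernel, $\sum_sH_g(s)^2$ is the mean of the minimum of two independent lags. Hence $\sum_sH_{g^\circ}(s)^2\le\sum_sH(s)^2+10W$. With (22) and (23),

$$\mathcal C(g^\circ)\le\frac{\Lambda_k+2qW}{(1-2\delta)(1-\delta)^2}+10qW\le(1+114\delta)\Lambda_k.$$

The mean lag under $g^+$ is at most $3\bar t$, and $g^+(\ell,i)\le2m_\ell/(\bar tm_*)$. Thus

$$\mathcal C(g^+)\le3q\bar t+\frac2{\bar tm_*}\le5Dq\bar t\le25DR\Lambda_k.$$

All three kernels have total sum one, so $H_g$, $H_{g^\circ}$ and $H_{g^+}$ are their tail sums. Hence $|H_g-H_{g^\circ}|\le2\varepsilon H_{g^+}$, and the triangle inequality gives

$$\sqrt{\mathcal C(g)}\le\sqrt{\mathcal C(g^\circ)}+2\varepsilon\sqrt{\mathcal C(g^+)}\le(1+58\delta)\sqrt{\Lambda_k}.\tag{26}$$

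**Step 7: Regressor fluctuations.** In this step $C$ denotes constants that depend only on $\eta$ and $D$. The collectors of $c$ have step-sizes at most $\max\{1/W,P/\bar t\}\le C/t$. This is at most $1/(4\rho)$ when $t_0$ is large. For each collector used by $k$, (10) and (24) give

$$\mathbb P(\tau\ge s)\le Ce^{-s/(Ct)},\qquad\sum_\ell\frac{g_{Y,r}(\ell,s)^2}{m_\ell}\le\frac{C\,\mathbb P(\tau=s)}{t\,m(Y)}.$$

Insert these bounds into (18), and use $e^x-1\le xe^x$. For large $t_0$, the rate $2\rho\bar\mu^2\le C\rho/t^2$ is less than half the decay rate of the tail. It follows that

$$V_{Y,r}^2\le CL\frac\rho t\Big(qt+\frac1{t\,m(Y)}\Big).$$

The number of cells is at most $C$, so $\sum_Y\omega_Y/m(Y)\le C/m_*\le Cqt^2$. By (17) and Jensen's inequality,

$$V^2\le b^2\sum_Y\omega_Y\max_rV_{Y,r}^2\le CL\frac\rho t\,qt\le\delta L\Lambda_k$$

for large $t_0$. Combining this with (17) and (26),

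$$\mathrm{MSD}_k\le\big[(1+58\delta)^2+\delta\big]L\Lambda_k\le(1+\eta)L\Lambda_k.\qquad∎$$

## Appendix D: Proof of Universality Analysis Result 3

We first bound fourth moments. Square the identity

$$\|(\boldsymbol I-\mu\boldsymbol x\boldsymbol x^\top)\boldsymbol v\|^2=\|\boldsymbol v\|^2-\mu(2-\mu\|\boldsymbol x\|^2)(\boldsymbol x^\top\boldsymbol v)^2.$$

Use $(2-a)^2\le4+a^2$ for $a\ge0$, Cauchy–Schwarz and **A2**. For $\mu\rho\le1/4$ this gives

$$\mathbb E\|(\boldsymbol I-\mu\boldsymbol x\boldsymbol x^\top)\boldsymbol v\|^4\le[1-\mu(4-6\mu\rho-\mu^3\rho^3)]\|\boldsymbol v\|^4\le(1-\mu/2)^4\|\boldsymbol v\|^4.$$

For each strategy in the bank, the vector $\boldsymbol e_n$ of the $L^4$ norms of the node errors thus satisfies

$$\boldsymbol e_{n+1}\le\boldsymbol A_2^\top(\boldsymbol I-\boldsymbol U/2)\boldsymbol e_n+\text{const}$$

entrywise. From every node the walk can reach a positive step-size, so this substochastic matrix has spectral radius less than one. The fourth moments are therefore bounded in $n$.

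The rest is the online gradient argument of [16]. Drop the index $k$, and put $\boldsymbol u_n=\boldsymbol y_n-(\boldsymbol x_n^\top\boldsymbol w_n^\star)\boldsymbol 1$. Since $\Pi$ ignores multiples of $\boldsymbol 1$, the increment in (13) may be replaced by $\nu\epsilon_n\boldsymbol u_n$, where $\epsilon_n=z_n-\boldsymbol\gamma_n^\top\boldsymbol u_n$. The moment bound gives $\mathbb E\,\epsilon_n^2\|\boldsymbol u_n\|^2\le C_1$, uniformly in $n$ and $\nu$.

The projection is nonexpansive, and $z_n$ is independent of $(\boldsymbol\gamma_n,\boldsymbol u_n)$. Hence, for every $\boldsymbol\gamma\in\mathcal G$,

$$\mathbb E\|\boldsymbol\gamma_{n+1}-\boldsymbol\gamma\|^2\le\mathbb E\|\boldsymbol\gamma_n-\boldsymbol\gamma\|^2+\nu\big[\mathbb E(\boldsymbol\gamma^\top\boldsymbol u_n)^2-\mathbb E(\boldsymbol\gamma_n^\top\boldsymbol u_n)^2\big]+C_1\nu^2.$$

By **A2**, the two expectations in brackets are the mean-square deviations of the fixed and the adaptive combination at time $n$.

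Take the $\boldsymbol\gamma$ of Result 2 for drift $q'$. By the monotonicity of (16), its deviation is at most

$$(1+\eta)L\Lambda_k(q')\le(1+\eta)^2L\Lambda_k(q)\le(1+\eta)^2J_k^\star.$$

Summing over $n<T$ gives (14). ∎

## Appendix E: Proof of Limitation Analysis Result 4

Let $g_k$ be the kernel at node $k$, and put $S_k=\mathcal C(g_k)$. By (17), $q\le S_k\le\mathrm{MSD}_k/L$, and we may assume that all $S_k$ are finite. The step-size bound gives $\|\boldsymbol B\|_\infty\le1$. Each row of $\boldsymbol F$ has at most $\Delta'=(\Delta+1)^2$ nonzero entries, and $\sum_\ell F_{k\ell}^2\le S_k$.

*Worst node.* Put $S=\max_kS_k$. Then $|\sum_\ell g_k(\ell,s)|\le\Delta'\sqrt S$ for all $s$. So $H_{g_k}(s)\ge1/2$ for at least $1/(2\Delta'\sqrt S)$ values of $s$. Thus $S\ge q/(8\Delta'\sqrt S)$, which is the first claim.

*Network average.* Now let $S$ be the mean of the $S_k$. Put $t=\lceil13S/q\rceil\le14S/q$ and $\theta=1/(4\Delta't)$. Call $\ell$ *active* if $\max_kF_{k\ell}>\theta$. At most $NS/\theta^2$ nodes are active.

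Let $n_k$ be the number of active nodes in $\mathcal B(k,2t)$. Its mean over $k$ is at most $b_0(2t)^dS/\theta^2$. By Markov's inequality, some node $k$ satisfies both

$$S_k\le3S\qquad\text{and}\qquad n_k\le3b_0(2t)^dS/\theta^2.$$

Since $qt/4>3S$, there is an $s\le t$ with $H_{g_k}(s)<1/2$. At each lag, the inactive nodes contribute at most $\Delta'\theta$ in modulus to $\sum_\ell g_k(\ell,i)$. The active nodes must therefore contribute more than $1/4$ over the lags $i<s$. As $g_k(\ell,i)=0$ for $\mathrm{dist}(k,\ell)>2i$, Cauchy–Schwarz gives

$$\frac1{16}\le n_k\,t\,S_k\le144\cdot2^db_0\Delta'^2\,t^{d+3}S^2.$$

Substituting $t\le14S/q$ yields $S^{d+5}\ge c\,q^{d+3}$. ∎

## Appendix F: Proof of Limitation Analysis Results 5 & 6

In both constructions we prove $\mathcal C(g)\ge(1+c)\Lambda_k$ for an absolute $c>0$. The growth ratio stays fixed while a length $r$, and with it $t_k$, tends to infinity. Results 1 and 2 then give $J_k^\star/(L\Lambda_k)\to1$, uniformly over the nodes concerned. With (17), this proves the stated bounds for large $r$, after reducing $c$.

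**Result 5.** Take the path $0,1,\dots,r$, where $r\ge8$ is a multiple of four, and let $k=0$. Node $0$ has mass $m=1/(12qr^2)$. The interior nodes have total mass $m$, and node $r$ has mass $10^7m$. Then $t_k=r$, and (11) holds with $D=10^7+2$ for every $\alpha$.

By (6) and (19), the optimal profile has $h(s)\le2m\cdot3qr=1/(2r)$ for $s<r$. So $H(s)\ge1/2$ and $u(s)\ge q(r-s)/2$ for $s\le r$. For $j=1,2,3$, let $F_j(g)$ be the sum of $g(0,s)$ over the even $s\in((j-1)r/2,\,jr/2]$. Then

$$F_1(g^\star)\le1,\qquad F_2(g^\star)\ge1/768,\qquad F_3(g^\star)\le10^{-7}.$$

For an ATC strategy with $\mu_0<1$,

$$g(0,s)=\frac{\mu_0}{1-\mu_0}[\boldsymbol B^s]_{00},$$

where $\boldsymbol B$ is nonnegative and tridiagonal. A closed walk on a path crosses each edge equally often in both directions. We may therefore replace opposite off-diagonal entries by their geometric mean without changing $[\boldsymbol B^s]_{00}$. The resulting matrix is symmetric. By the spectral theorem, on even $s$ the sequence $g(0,s)$ is a nonnegative mixture of exponentials.

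This property survives convex combination. By Cauchy–Schwarz it implies $F_2(g)^2\le F_1(g)F_3(g)$. The case $\mu_0=1$ follows by continuity.

Since $768^{-2}>10^{-6}$, some $j$ must have $|F_j(g)-F_j(g^\star)|\ge10^{-7}$. Each $F_j$ has $r/4$ terms, so (20) gives

$$\mathcal C(g)-\Lambda_k\ge\frac{4\cdot10^{-14}}{mr}\ge16\cdot10^{-14}\Lambda_k.\qquad∎$$

**Result 6.** Let $n$ be a power of two with $4K+5\le n\le8K+10$, and take $n$ *junctions*. For each of the $E=\binom n2$ pairs $e=\{v,v'\}$, add a *source* joined to $v$ and to $v'$ by paths of length $r$.

Take $n^4$ sign vectors $\boldsymbol\sigma\in\{\pm1\}^n$ whose coordinates, under the uniform choice, are unbiased and four-wise independent. The standard construction evaluates one bit of each polynomial of degree at most three over the field with $n$ elements; see, e.g., [17]. For each vector with $I=\{v:\sigma_v=1\}\ne\emptyset$, add a *target* joined to every $v\in I$ by a path of length $r$. All these paths have disjoint interiors.

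Put $M=10^{-4}/(qr^2)$. Each source has mass $m=M/E$, each target has mass $M/(2n^4)$, and the other nodes have total mass $M/2$. Every target is then $(\alpha,4n^4)$-regular for all $\alpha$. It satisfies $70r\le t_k\le100r$ and $\Lambda_k\le300qr$. By (19), $h(s)\le2M\Lambda_k\le0.06/r$. Hence $H(5r)\ge1/2$, and $u(s)\ge qr/2$ for $s<4r$.

Let $\chi_I(e)$ indicate that $e$ meets $I$. Source $e$ is at distance $2r$ from the target if $\chi_I(e)=1$, and at distance $4r$ otherwise. Write

$$\hat g(\zeta)=\Big(\sum_sg(e,s)\zeta^s\Big)_e\in\mathbb C^E,\qquad\zeta=e^{-1/r+\mathrm i\omega}.$$

These series converge because $\|\boldsymbol B\|_\infty\le1$. For the optimal kernel,

$$\hat g^\star(\zeta)=m\big[\hat u_1(\zeta)\chi_I+\hat u_2(\zeta)\boldsymbol 1\big],\qquad\hat u_1(\zeta)=\sum_{2r\le s<4r}u(s)\zeta^s,$$

where $\hat u_2$ is the corresponding sum over $s\ge4r$. For $|\omega|\le1/r$, all phases in $\hat u_1$ lie within one radian of $3r\omega$. Thus $|\hat u_1(\zeta)|\ge e^{-4}qr^2/2$ at every target.

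Every walk from a target to a source passes through a junction. Split the path expansion of (7) at the first junction visited. This shows that, at any target and for any coefficients, $\hat g(\zeta)$ lies in the span of the transforms of the $Kn$ kernels at the junctions.

Enlarge this span by the $n$ vectors $(1_{\{v\in e\}})_e$, and call the result $\mathcal W_\zeta$. It does not depend on the target, and its dimension is at most $(K+1)n\le E/2$. Now

$$\chi_I(\{v,v'\})=\tfrac34+\tfrac14(\sigma_v+\sigma_{v'})-\tfrac14\sigma_v\sigma_{v'}.$$

The first two terms lie in $\mathcal W_\zeta$. By four-wise independence, the vector $(\sigma_v\sigma_{v'})_e$ has identity second-moment matrix. The mean squared distance from $\chi_I$ to $\mathcal W_\zeta$ is therefore $(E-\dim\mathcal W_\zeta)/16\ge E/32$. Omitting the vectors with $I=\emptyset$ can only increase this mean, because they have $\chi_I=0$.

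Apply (20) and Parseval's identity on the circle $|\zeta|=e^{-1/r}$, keeping only $|\omega|\le1/r$. Whatever coefficients the targets choose, the mean of $\mathcal C(g)-\Lambda_k$ over the targets is at least

$$\frac m{\pi r}\Big(\frac{e^{-4}qr^2}2\Big)^2\frac E{32}=c'qr,$$

for an absolute $c'>0$. Hence some target has $\mathcal C(g)\ge(1+c'/300)\Lambda_k$ for all its coefficients. ∎

## Appendix G: Derivation of Equation (15)

We first evaluate (5) on $\mathbb Z^d$. For a nondecreasing function $M$, let $\mathcal E[M]$ be the infimum of $\int_0^\infty(qH^2+H'^2/M)$ over nonnegative, nonincreasing, absolutely continuous $H$ with $H(0)=1$. Interpolating a discrete profile linearly, and conversely sampling a continuous one at $s-1$, gives $|\Lambda_k-\mathcal E[M_k]|\le q$.

With $v=2^d/d!$ we have $v(x-d)_+^d\le M_k(x)\le v(x+d)^d$. Delaying a profile by $d$ costs $qd$. Hence $\Lambda_k=\mathcal E[vx^d]+O(q)$.

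The Euler–Lagrange equation of this convex problem is solved by $H=y'/y'(0)$, where $y$ is the decaying solution of $y''=qvx^dy$:

$$y(x)=\sqrt x\,K_\beta\big(2\beta\sqrt{qv}\,x^{1/(2\beta)}\big).$$

Here $K_\beta$ is the modified Bessel function. Integration by parts gives $\mathcal E[vx^d]=-qy(0)/y'(0)$. The expansion

$$2K_\beta(z)=\Gamma(\beta)(z/2)^{-\beta}+\Gamma(-\beta)(z/2)^\beta+O(z^{2-\beta})$$

then yields

$$\mathcal E[vx^d]=q\,\frac{\Gamma(1+\beta)}{\Gamma(1-\beta)}(\beta^2qv)^{-\beta}.$$

Balls in the torus are no larger than in $\mathbb Z^d$, and they have the same size for radii below half the side. The truncation in Step 4 of Appendix C changes the cost by a factor at most $(1-\delta)^{-2}$, and uses only radii up to $3t_k/\delta^2$. Since $t_k$ has order $q^{-\beta}$, the values of $\Lambda_k$ on the torus and on $\mathbb Z^d$ are asymptotically equivalent. Finally, Results 1 and 2 and Remark 1 give $J_k^\star\sim L\Lambda_k$. ∎
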